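# When Is Dimension-Free Communication Possible in Federated Learning? Sharp Thresholds beyond Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order federated learning replaces model updates by a few scalars per round. Its total communication is known to be independent of the model dimension when the Hessian has low effective rank, which is a bound on a trace. We determine when such a bound is needed. Suppose that the Hessian lies between $-H$ and $H$, where $H$ is unknown and has eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$. If only the initial optimality gap is bounded, stationary points can be found with dimension-free communication if and only if $\sum_j\lambda_j<\infty$. For bounded losses the exact condition is $\sum_j\lambda_j^2<\infty$ when $H$ may vary with the parameters, and only $\lambda_j\to0$ when $H$ is fixed. The lower bounds cover all interactive protocols, and the same thresholds govern the number of function evaluations. The upper bounds come from a method that inserts the noise of its future updates in advance and removes it as those updates are made. Under a Frobenius bound on the Hessian, its bit cost is optimal up to a constant factor when there are enough clients, and it needs no more rounds, in order, than gradient descent. We also obtain width-independent guarantees for deep networks, whose trace bounds can diverge with the width.

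## 1 Introduction

In federated learning (FL), clients train a common model by exchanging messages with a server. Standard methods send vectors of the model dimension $d$, which is impractical for large models. DeComFL (Li et al., 2025) avoids this with zeroth-order (ZO) optimization. The parties generate common random directions and exchange only finite differences along them.

Short messages help only if few of them are needed, and the classical ZO rate is proportional to $d$. Following Malladi et al. (2023), Li et al. therefore assume that the Hessian is dominated by a matrix of small trace. They note that this *low effective rank* assumption is too expensive to check for large language models. It is also delicate. Measured spectra have a few outliers and a large bulk of small eigenvalues (Ghorbani et al., 2019), and such a bulk can make the trace large. For a simple network of width $n$, the required trace is at least $\sqrt n/2$ (Section 5).

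We ask which Hessian spectra actually permit dimension-free communication. The trace enters existing proofs because a random step raises the loss in proportion to it. We show that this increase can be paid once, at initialization. For a bounded loss that payment is bounded, whatever the trace. The resulting characterization is in Table 1.

**Table 1.** Necessary and sufficient conditions for dimension-free communication, and for dimension-free ZO optimization, when $-H\preceq\nabla^2f(x)\preceq H$ and $H$ has eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$.

| | One $H$ for all $x$ | $H$ may depend on $x$ |
|---|---|---|
| Bounded initial gap | $\sum_j\lambda_j<\infty$ | $\sum_j\lambda_j<\infty$ |
| Bounded loss | $\lambda_j\to0$ | $\sum_j\lambda_j^2<\infty$ |

Sufficiency in the first row is the known theory. Our contributions are the following, where $\epsilon$ is the target gradient norm, $\Delta$ bounds the range of the loss, and $\sigma^2$ is the gradient variance.

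- **A Frobenius bound suffices.** If $\|\nabla^2f\|_F\le F$, our method needs $O(F^2\Delta^2/\epsilon^4)$ downlink bits per client and $O((1+\sigma^2/\epsilon^2)F^2\Delta^2/\epsilon^4)$ uplink bits in total. Boundedness of the loss can be replaced by a condition at the initial point that can be tested with forward passes.
- **With a fixed $H$, small eigenvalues cost nothing.** The trace in the known rate can be replaced by the sum of the eigenvalues above $\epsilon^2/(324\Delta)$. For $\lambda_j=Lj^{-a}$ with $0<a<1$, this improves $d^{1-a}L\Delta/\epsilon^2$ to $(L\Delta/\epsilon^2)^{1/a}$, which is optimal for large $d$.
- **The thresholds are sharp.** We prove necessity throughout Table 1, for arbitrary protocols and for exact function values. We also match the uplink cost in the first item, including its variance factor.
- **Deep networks are covered.** Training all parameters of a smooth network, from any spectrally bounded starting point with bounded smoothed loss, needs communication independent of the width.

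## 2 Related Work

**Scalar-Only Communication.** Shared random directions are used in CORE (Yue et al., 2023b), FedKSeed (Qin et al., 2024) and DeComFL. FeedSign (Cai et al., 2025) broadcasts one sign per step. We take the sign update from FeedSign, and the replay of missed updates from DeComFL. The dimension-free analyses of CORE, DeComFL and FeedSign rest on trace bounds.

**Dimension Dependence of ZO Optimization.** The classical rates are those of Nesterov and Spokoiny (2017). Malladi et al. (2023) and Yue et al. (2023a) replace $d$ by a trace or by a stronger spectral sum. Akiyama (2026) weakens this to a pointwise trace-norm bound, and Peng et al. (2026) prove lower bounds under a trace condition. A Frobenius bound $F$ controls the trace norm only by $\sqrt d\,F$, so these results do not give the second row of Table 1. Li et al. (2026) and Zhang et al. (2026) explain ZO training through tangent kernels. Squared Hessian eigenvalues appear in the dimension-free bounds of Freund et al. (2022) for gradient-based sampling.

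**Techniques.** Decreasing a smoothing radius is standard in Gaussian homotopy (Iwakiri et al., 2022). We decrease the squared radius by exactly the variance of each update. This is a discrete form of the heat-flow martingale used in stochastic control (see Lehec, 2013). Finite differences around a perturbed point appear in Duchi et al. (2015), and control of selection bias by mutual information in Russo and Zou (2016). Our multi-client lower bound is related to distributed mean estimation (Braverman et al., 2016), and uses the entropy power inequality as in Oohama (1998).

## 3 Dimension-Free Communication without a Trace Bound

### 3.1 Preliminaries

There are $M$ clients, and the objective on $\mathbb R^d$ is
$$f(x)=\frac1M\sum_{i=1}^Mf_i(x),\qquad f_i(x)=\mathbb E\,f_i(x;\xi),\qquad f^\star=\inf f>-\infty .$$
We assume that $f$ is $C^2$ and each $f_i(\cdot;\xi)$ is $C^1$. The sample losses and their gradients grow at most polynomially, with a coefficient that is square integrable in $\xi$. For $u\sim\mathcal N(0,I)$ and a step size $h>0$, write
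$$f^\mu(x)=\mathbb E f(x+\mu u),\qquad \delta f(y,z)=\frac{f(y+hz)-f(y-hz)}{2h}.$$
Shared randomness is free, which idealizes a common seed.

### 3.2 Removing the Trace from the Descent Step

For any sign $b\in\{\pm1\}$, even one that depends on $z$,
$$f(y-hbz)=\frac{f(y+hz)+f(y-hz)}2-hb\,\delta f(y,z).\tag{1}$$
The last term is the gain from choosing the sign well. For Gaussian $z$, the first term has mean $f^h(y)$. The usual analysis compares this mean with $f(y)$, and pays a trace for the difference.

Suppose instead that the current model already contains a Gaussian placeholder, so that it equals $y+hw$. We replace the placeholder $hw$ by the step $-hbz$. If $w$ is independent of $y$, the mean loss before the exchange is also $f^h(y)$, and only the gain remains.

There are two ways to maintain the placeholders. *Fresh* placeholders are redrawn in every round. They are exactly independent, but the gradient must be stable under redrawing, and a Frobenius bound ensures this. *Frozen* placeholders are drawn once, so past signs depend on them. However, $T$ signs carry at most $T$ bits about them, which is harmless in directions of small curvature.

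### 3.3 The Algorithm

**Algorithm 1.** The inputs are $x_0$, a step size $h$, a number of rounds $R$, a number $P$ of directions per round, a number $m$ of clients per round, and a grid spacing $q$. Put $T=PR$. The parties share independent standard Gaussian vectors $z_t,w_t,u$. Define the probe center by
$$y_t=x_t+h\sqrt{T-t-1}\;w_t\quad\text{(fresh option)},\qquad y_t=x_t+h\sum_{s=t+1}^{2T-1}w_s\quad\text{(frozen option, }P=1).$$
For $t_0=0,P,\dots,(R-1)P$:

1. The server samples $m$ clients independently and uniformly, and sends them the signs they have missed. Each rebuilds $x_{t_0}$ and draws a sample $\xi$.
2. For $t=t_0,\dots,t_0+P-1$, each sampled client computes $\delta f_i(y_{t_0},z_t;\xi)$. It rounds this number randomly, without bias, to an adjacent multiple of $q$ and sends the result.
3. For each such $t$, the server computes the average $Y_t$ of the $m$ numbers and records $b_t=\operatorname{sign}(Y_t)$, with $\operatorname{sign}(0)=1$. This defines $x_{t+1}=x_t-hb_tz_t$.

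Let $p_t=y_t+hu$. The output is $\hat x=p_t$ for a shared uniform index $t\in\{0,\dots,T-1\}$.

A client receives at most $T$ bits during the whole run. The multiple $nq$ is sent in unary with a sign, using $|n|+2$ bits. The algorithm makes $2mT$ function evaluations and uses no information about Hessian eigenvectors.

## 4 Convergence and Communication Cost Analysis

### 4.1 Convergence Analysis

All proofs are in Appendix B. The first assumption combines sampling noise and client heterogeneity.

**Assumption 1 (Bounded Variance).** For a uniform client $i$ and every $x$, $\ \mathbb E_{i,\xi}\|\nabla f_i(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Frobenius-Bounded Hessian).** For every $x$, $\ \|\nabla^2f(x)\|_F\le F$ and $\|\nabla^2f(x)\|_{\rm op}\le L$, where $L\le F$.

Write $\nu=(\sigma+q)/\sqrt m$.

**Theorem 1 (Convergence under a Frobenius Bound).** *Under Assumptions 1 and 2, run the fresh option with $h=\mu/\sqrt T$, where $\mu>0$. Put $\eta=9\mu F+3\mu L\sqrt{P/R}+3\nu$. Then*
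$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2(f^\mu(x_0)-f^\star)}{\mu\sqrt T}+\eta,\qquad \mathbb Ef(\hat x)\le f^\mu(x_0)+\mu\sqrt T\,\eta .$$

For a target accuracy $\epsilon$ we always choose
$$m=\max\{1,\lceil(24\sigma/\epsilon)^2\rceil\},\qquad q=\epsilon\sqrt m/24.\tag{2}$$

**Corollary 1.** *In Theorem 1, let $\mu=\epsilon/(36F)$. Suppose $f^\mu(x_0)-f^\star\le\Delta$ and $\epsilon^2\le L\Delta$. Take*
$$R=\lceil144L\Delta/\epsilon^2\rceil,\qquad P=\lceil T_0/R\rceil,\qquad T_0=(288F\Delta/\epsilon^2)^2 .$$
*Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, and each client receives at most $2T_0$ bits. The expected total number of uplink bits and the number of function evaluations are*
$$O\!\left(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\frac{F^2\Delta^2}{\epsilon^4}\right).$$

**Remark 1.** The hypothesis on $f^\mu(x_0)$ holds whenever $\sup f-f^\star\le\Delta$. For an unbounded nonnegative loss, $f^\mu(x_0)$ can be estimated by evaluating perturbed copies of the initial model. A trace bound is one way to ensure the hypothesis, since the heat equation gives
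$$f^\mu(x_0)\le f(x_0)+\tfrac12\mu^2\sup_x\operatorname{tr}\nabla^2f(x).\tag{3}$$

When one matrix dominates all the Hessians, even the Frobenius bound is unnecessary.

**Assumption 3 (Bounded Loss with a Fixed Envelope).** We have $\sup f-f^\star\le\Delta$, and there is a matrix $H\succeq0$ with $-H\preceq\nabla^2f(x)\preceq H$ for all $x$.

Let $\operatorname{tr}_\tau H$ be the sum of the eigenvalues of $H$ that exceed $\tau$.

**Theorem 2 (Convergence under a Truncated Trace).** *Under Assumptions 1 and 3, let $\tau\ge0$ and $\Lambda>0$ satisfy $\operatorname{tr}_\tau H\le\Lambda$. The frozen option with $h=\sqrt{\Delta/(\Lambda T)}$ satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le7\sqrt{\Lambda\Delta/T}+6\sqrt{\tau\Delta}+3\nu .$$

**Corollary 2.** *In Theorem 2, take $\tau=\epsilon^2/(324\Delta)$ and $T=\lceil441\Lambda\Delta/\epsilon^2\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, and each client receives at most $T$ bits. The expected total number of uplink bits and the number of function evaluations are $O((1+\sigma^2/\epsilon^2)T)$.*

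**Remark 2.** If $\|H\|_{\rm op}\le L$ and $H$ has effective rank $\kappa$, we may take $\Lambda=\kappa L$. This recovers the $\kappa/\epsilon^4$ dependence of DeComFL. Corollary 2 also allows any number of further eigenvalues below $\tau$ at no cost. In exchange it assumes a bounded loss and a global two-sided envelope, whereas the envelope of Li et al. is local and one-sided.

### 4.2 Communication Cost Analysis

Our lower bounds use a permissive model. Each client knows its function completely and has unlimited computation. The transcript and the shared randomness determine who sends the next bit, when to stop, and the output. Every party sees every message, and only bits sent by clients are charged.

In the *evaluation model*, an algorithm instead makes adaptive queries for exact real values $f_i(x)$. In both models, an algorithm *solves* a class if $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1/2$ on every instance. Its cost is its worst-case expected number of bits or evaluations.

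Fix $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Call $H\succeq0$ *admissible* if its $j$-th largest eigenvalue is at most $\lambda_j$ for each $j$. The columns of Table 1 require $-H\preceq\nabla^2f(x)\preceq H$ with one admissible $H$, or with an admissible $H(x)$ at each point. The rows require $f(0)-f^\star\le\Delta$ or $\sup f-f^\star\le\Delta$. The algorithm knows $\lambda$ and $\Delta$, but not $H$.

**Theorem 3 (Spectral Lower Bounds).** *Put $\vartheta=\epsilon^2/\Delta$, assume $\lambda_1\ge200\vartheta$, and define*
$$D_p=\sum_{j=2}^d\min\{1,\lambda_j/\vartheta\}^p\quad(p=1,2),\qquad D_\infty=\#\{j\le d:\lambda_j\ge200\vartheta\}.$$
*There are universal constants $c,C>0$ such that in both models, already with one client, the cost is at least*

*(a) $cD_1-C$ for bounded initial gap and fixed $H$;*

*(b) $cD_2-C$ for bounded loss and varying $H$;*

*(c) $cD_\infty-C$ for bounded loss and fixed $H$.*

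Call a class *dimension-free* if, for every $\epsilon>0$ and every $\sigma$ in Assumption 1, its cost is bounded uniformly in $d$ and $M$.

**Corollary 3 (Characterization).** *In both models, each class in Table 1 is dimension-free if and only if the condition in its cell holds.*

The bounds also determine rates. If $\lambda_j\to0$ and $\sum_j\lambda_j^2=\infty$, then $D_2\sim\vartheta^{-2}\sum_{j\le d}\lambda_j^2$ as $d\to\infty$. In that case Theorem 3(b) matches Corollary 1 for one client. Evaluating the sums for a power law gives Table 2.

**Table 2.** Bits or evaluations for a bounded loss, with $\sigma=0$ and $\lambda_j=Lj^{-a}$. Here $\Gamma=L\Delta/\epsilon^2$ is large, $d$ is large in terms of $\Gamma$, and constants depend on $a$.

| Decay | Trace-based bound | This paper, varying $H$ | This paper, fixed $H$ |
|---|---|---|---|
| $1/2<a<1$ | $O(d^{1-a}\Gamma)$ | $O(\Gamma^2)$ | $\Theta(\Gamma^{1/a})$ |
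| $a=1/2$ | $O(\sqrt d\,\Gamma)$ | $\Theta(\Gamma^2\log d)$ | $\Theta(\Gamma^2)$ |
| $0<a<1/2$ | $O(d^{1-a}\Gamma)$ | $\Theta(\Gamma^2d^{1-2a})$ | $\Theta(\Gamma^{1/a})$ |

The variance factor in Corollary 1 is also necessary.

**Theorem 4 (Optimality with Heterogeneous Clients).** *Suppose $k=\lfloor(F\Delta/(32\epsilon^2))^2\rfloor$ satisfies $100\le k\le d$. Consider $M$ clients under Assumption 1, with $\|\nabla^2f\|_F\le F$ and $\sup f-f^\star\le\Delta$. In both models the cost is*
$$\Omega\!\left(\min\Big\{M,\,1+\frac{\sigma^2}{\epsilon^2}\Big\}\frac{F^2\Delta^2}{\epsilon^4}\right).$$

Thus, when $M\ge\sigma^2/\epsilon^2$, local training, gradient access and arbitrary compression can improve the uplink cost of Corollary 1 by at most a constant factor.

## 5 Application to Deep Networks

In the style of Yang (2019), a *network of width $n$* is a fixed finite program whose variables are vectors in $\mathbb R^n$. It starts from data vectors of norm at most $\sqrt n$ and from trainable vectors. It may use three operations:

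1. $v\mapsto Wv/\sqrt n$, with a trainable matrix $W\in\mathbb R^{n\times n}$ that may be reused;
2. a fixed $C^2$ function with bounded first and second derivatives, applied coordinatewise to one or more variables;
3. the normalization $v\mapsto v/\sqrt{\|v\|^2/n+c_0}$, with a fixed $c_0>0$.

The sample loss is a nonnegative $C^2$ function $\psi(\cdot;\xi)$ of the last variable. We require $\psi(0;\xi)$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|_F$ to be bounded by a constant. This covers feedforward, residual and recurrent networks with tanh or GELU activations, under cross-entropy on a fixed number of classes.

The vector $x$ collects all trainable parameters. Let $K(x)$ be $1$ plus $n^{-1/2}$ times the largest operator norm of a trainable matrix or vector. Standard Gaussian initialization has $K(x_0)=O(1)$ with high probability.

Trace bounds for these networks can grow with $n$. Consider $n^{-1/2}\sum_ja_j\tanh(v_j)$, with trainable $a,v$ and logistic loss on one example. At $v=0$, the Hessian is a positive semidefinite matrix plus $n$ diagonal blocks with eigenvalues $\pm1/(2\sqrt n)$. Every positive semidefinite upper bound therefore has trace at least $\sqrt n/2$. The same blocks have total Frobenius norm $1/\sqrt2$. Liu et al. (2020) study the operator norm of such Hessians. We bound their Frobenius norm at every depth.

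**Theorem 5 (Width-Independent Communication).** *Fix a program and a number $K_0$. There is a constant $C_*\ge1$ with the following property. Let $\epsilon\le1\le\Delta$, $\ n\ge\Delta^2/\epsilon^2$ and $\mu=\epsilon/(36C_*)$. Suppose $K(x_0)\le K_0$ and $f^\mu(x_0)\le\Delta$. For arbitrary client distributions, the parameters of Corollary 1 with $F=L=\sigma=C_*$ give $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The run uses $O(\Delta/\epsilon^2)$ rounds, $O(\Delta^2/\epsilon^4)$ downlink bits per client, and $O(\Delta^2/\epsilon^6)$ expected uplink bits. The constants depend only on the program, the bounds on $\psi$, and $K_0$.*

## A Conclusion and Future Work

Summability of the Hessian spectrum is necessary for dimension-free communication when only the initial gap is controlled. For bounded losses it can be weakened to square summability, or to decay to zero under a fixed envelope, and no further.

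Our guarantees concern stationarity, and the method starts from a perturbed model. If the perturbation greatly increases the loss, the stationary point found may be poor. We report no experiments and have not optimized constants. The exact dependence on $\epsilon$ for a prescribed square-summable spectrum with varying $H$ remains open. In the first row of Table 2 it lies between $\Gamma^{1/a}$ and $\Gamma^2$.

## B Theoretical Proof

### B.1 Lemmas for the Zeroth-Order Estimates

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Logarithms are natural. We use the following facts, in which $u$ is standard Gaussian. The first two are in Boucheron et al. (2013).

- **Poincaré inequality.** $\operatorname{Var}\phi(u)\le\mathbb E\|\nabla\phi(u)\|^2$. For vector-valued $\phi$ we sum over coordinates.
- **Gaussian concentration.** If $\phi$ is $\gamma$-Lipschitz, then $\Pr(\phi(u)>\mathbb E\phi(u)+\gamma s)\le e^{-s^2/2}$ for $s\ge0$. Moreover, every law $Q$ satisfies
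$$|\mathbb E_Q\phi-\mathbb E\phi(u)|\le\gamma\sqrt{2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,I))}.\tag{4}$$
- **Shannon–Stam inequality** (Dembo et al., 1991). Let $X_1,\dots,X_N$ be independent vectors with finite second moments and finite differential entropies $\mathsf h(X_j)$. Then $\mathsf h(N^{-1/2}\sum_jX_j)\ge N^{-1}\sum_j\mathsf h(X_j)$.
- **Cube slicing** (Ball, 1989). Every section of a unit cube by an affine subspace of codimension $k$ has volume at most $2^{k/2}$.

**Lemma 1.** *If $z$ is standard Gaussian and independent of the random pair $(y,G)$, then*
$$\|\delta f(y,z)-\langle G,z\rangle\|_{L^2}\le\|\nabla f(y+hz)-G\|_{L^2}.\tag{5}$$
*At step $t$ of the round starting at $t_0$, we have $\|Y_t-\delta f(y_{t_0},z_t)\|_{L^2}\le\nu$. Each uploaded number has expected length at most $2+(\mathbb E|\delta f(y_{t_0},z_t)|+\sigma)/q$.*

*Proof.* Given $(y,G)$, the function on the left of (5) is odd in $z$, so it has mean zero. Its gradient in $z$ is the average of the two vectors $\nabla f(y\pm hz)-G$. The Poincaré inequality gives (5).

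Apply the same argument to $f_i(\cdot;\xi)-f$, with $G=0$. By Assumption 1, each client's quotient is within $\sigma$ of $\delta f(y_{t_0},z_t)$ in $L^2$. Rounding adds an error of at most $q$. Given $(y_{t_0},z_t)$, the $m$ total errors are independent and centered, which proves the second claim. Finally, unbiased rounding of $g/q$ to an adjacent integer $n$ gives $\mathbb E|n|=|g|/q$. ∎

For any real numbers $Y,g,\ell$ and $b=\operatorname{sign}Y$, we have $b\ell\ge|Y|-|Y-\ell|$. Hence
$$bg\ge|\ell|-2|Y-\ell|-|g-\ell|.\tag{6}$$

### B.2 Proof of Theorem 1 and Corollary 1

Put $\mu_t=h\sqrt{T-t}$ and $G_t=\nabla f^{\mu_t}(x_t)$. The vectors $z_t,w_t,u$ are independent of $x_t$. Thus, given $x_t$, the point $p_t$ has law $\mathcal N(x_t,\mu_t^2I)$. The Poincaré inequality gives
$$\|\nabla f(p_t)-G_t\|_{L^2}\le\mu F.\tag{7}$$

**Lemma 2.** *If step $t$ belongs to the round starting at $t_0$, then $\|G_t-G_{t_0}\|_{L^2}\le PhL+\sqrt2\,\mu F$.*

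*Proof.* Let $\mathcal F_s$ be generated by all the randomness except the directions and rounding coins of steps $s,s+1,\dots$. Put $\Psi(z)=\nabla f^{\mu_{s+1}}(x_s+hz)$. Given $\mathcal F_s$, the vector $\Psi(z_s)$ has mean $G_s$. Also $G_{s+1}=\Psi(-b_sz_s)$. By the Poincaré and Jensen inequalities,
$$\mathbb E\|G_{s+1}-G_s\|^2\le\mathbb E\|\Psi(z_s)-G_s\|^2+\mathbb E\|\Psi(-z_s)-G_s\|^2\le2h^2F^2 .$$
Splitting $\Psi$ into its even and odd parts gives
$$\mathbb E[G_{s+1}-G_s\mid\mathcal F_s]=-\tfrac12\,\mathbb E\big[b_s(\Psi(z_s)-\Psi(-z_s))\mid\mathcal F_s\big].$$
The inner product of this vector with a unit vector $e$ is at most the conditional standard deviation of $\langle e,\Psi(z_s)\rangle$. By the same two inequalities, that is at most
$$h\big(\mathbb E[\|\nabla^2f(p_s)\|_{\rm op}^2\mid x_s]\big)^{1/2}.$$
So the conditional means of at most $P$ increments sum to at most $PhL$ in $L^2$. The centered increments are orthogonal, and their sum has $L^2$ norm at most $\sqrt{2P}\,hF\le\sqrt2\,\mu F$. ∎

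*Proof of Theorem 1.* Let $g_t=\delta f^{\mu_{t+1}}(x_t,z_t)$. Apply (1) to $f^{\mu_{t+1}}$ and use $\mu_{t+1}^2+h^2=\mu_t^2$. This gives the exact recursion
$$\mathbb Ef^{\mu_{t+1}}(x_{t+1})=\mathbb Ef^{\mu_t}(x_t)-h\,\mathbb E[b_tg_t].\tag{8}$$

Put $\ell_t=\langle G_t,z_t\rangle$, so that $\mathbb E|\ell_t|=\sqrt{2/\pi}\,\mathbb E\|G_t\|$. We have $g_t=\mathbb E[\delta f(y_t,z_t)\mid x_t,z_t]$. Hence (5), (7) and Jensen's inequality give $\|g_t-\ell_t\|_{L^2}\le\mu F$.

Next apply (5) and (7) at $t_0$, and then Lemma 2. Since $z_t$ is independent of $G_t-G_{t_0}$,
$$\|\delta f(y_{t_0},z_t)-\ell_t\|_{L^2}\le(1+\sqrt2)\mu F+PhL.\tag{9}$$
Lemma 1 and (6) now give
$$\mathbb E[b_tg_t]\ge\sqrt{2/\pi}\,\mathbb E\|G_t\|-\eta_0,\qquad\eta_0=6\mu F+2PhL+2\nu .$$
Sum (8), using $hT=\mu\sqrt T$ and $Ph=\mu\sqrt{P/R}$. Since $\sqrt{\pi/2}<1.26$,
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|+\mu F\le\frac{2(f^\mu(x_0)-f^\star)}{\mu\sqrt T}+\eta.\tag{10}$$
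By (7), the left side bounds $\mathbb E\|\nabla f(\hat x)\|$. Partial sums of (8) also give $\mathbb Ef(p_t)=\mathbb Ef^{\mu_t}(x_t)\le f^\mu(x_0)+hT\eta_0$, which proves the second claim. ∎

*Proof of Corollary 1.* We have $T_0\le T\le T_0+R\le2T_0$ and $\mu\sqrt{T_0}=8\Delta/\epsilon$. Each of $2\Delta/(\mu\sqrt T)$, $9\mu F$ and $3\nu$ is at most $\epsilon/4$. For the remaining term,
$$3\mu L\sqrt{P/R}\le3\mu L\sqrt{T_0}/R+3\mu F\le\epsilon/6+\epsilon/12 .$$
This proves the accuracy claim. By (9) and (10), the average of $\mathbb E|\delta f(y_{t_0},z_t)|$ over $t$ is at most $2\epsilon$. By (2), $\sigma\le q$ and $\epsilon\le24q$. Lemma 1 therefore bounds the average expected message length by a constant. ∎

### B.3 Proof of Theorem 2 and Corollary 2

For any $x,v$ and real $s$, we have $f^\star\le f(x)+s\langle\nabla f(x),v\rangle+s^2v^\top Hv/2$. Optimizing over $s$ gives
$$|\langle\nabla f(x),v\rangle|\le\sqrt{2\Delta\,v^\top Hv}.\tag{11}$$
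Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue above $\tau$, and let $\Pi'=I-\Pi$. Put
$$\gamma=\sqrt{2\tau\Delta},\qquad a=\sqrt{\Lambda\Delta/T}=h\Lambda=\frac{\Delta}{hT}.$$
By (11), $\|\Pi'\nabla f\|\le\gamma$ everywhere. We can write $\nabla^2f=H^{1/2}BH^{1/2}$ with $\|B\|_{\rm op}\le1$. Either $\Pi=0$ or $\|H\|_{\rm op}\le\Lambda$, so
$$\|\Pi\nabla^2f\|_F^2\le\operatorname{tr}(\Pi H)\,\|H\|_{\rm op}\le\Lambda^2.\tag{12}$$

The next lemma controls the dependence between the model and its placeholders.

**Lemma 3.** *Let $\beta_t=\mathbb Ef(y_t+hu)-\mathbb Ef(y_t+hw_t)$. Then*
$$\frac1T\sum_{t<T}\beta_t\le h\big(1.2\,\gamma+(1+\sqrt2)\,a\big).$$

*Proof.* We pass through the intermediate point $\bar p_t=y_t+h\Pi w_t+h\Pi'u$. Symbols without a time index denote entire sequences.

*Small eigenvalues.* Condition on $z$, $\Pi w$, $(\Pi'w_s)_{s>t}$ and the sign sequence $b$. These determine $y_t+h\Pi w_t$. On the range of $\Pi'$, the function $v\mapsto f(y_t+h\Pi w_t+hv)$ is $h\gamma$-Lipschitz. Before conditioning on $b$, the vector $\Pi'w_t$ is standard Gaussian on that range. So its expected conditional divergence from the Gaussian law is the mutual information
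$$I_t=I\big(\Pi'w_t;\,b\ \big|\ z,\Pi w,(\Pi'w_s)_{s>t}\big).$$
By (4) and Jensen's inequality,
$$\mathbb Ef(\bar p_t)-\mathbb Ef(y_t+hw_t)\le h\gamma\sqrt{2I_t}.$$
The chain rule, taken in decreasing order of $t$, bounds $\sum_{t<T}I_t$ by the entropy of $b$. This is at most $T\log2$. The average of the right side is therefore at most $h\gamma\sqrt{2\log2}\le1.2h\gamma$.

*Large eigenvalues.* Since $y_t+hu=\bar p_t+h\Pi(u-w_t)$ and $\nabla^2f\preceq H$,
$$\mathbb Ef(y_t+hu)-\mathbb Ef(\bar p_t)\le h\,\mathbb E\langle\nabla f(\bar p_t),\Pi(u-w_t)\rangle+h^2\Lambda .$$
Let $W_t=\sum_{s=t}^{2T-1}w_s$. Condition on $\Pi W_t$, $(\Pi w_s)_{s<t}$, $\Pi'w$, $\Pi'u$, $z$, and all sampling and rounding randomness. The probes before step $t$ depend on $w$ only through $W_1,\dots,W_t$. Hence this conditioning determines $x_t$, and therefore $\bar p_t$.

By exchangeability, the conditional mean of $\Pi(u-w_t)$ is $-\Pi W_t/(2T-t)$. By (11), the linear term is at most
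$$\frac{h\sqrt{2\Delta}}{2T-t}\big(\mathbb E\,W_t^\top\Pi H\Pi W_t\big)^{1/2}\le h\sqrt{\frac{2\Delta\Lambda}{2T-t}}\le\sqrt2\,ha .$$
Since $h^2\Lambda=ha$, adding the two parts proves the lemma. ∎

*Proof of Theorem 2.* Put $G_t=\Pi\nabla f^h(y_t)$. The bound on $\Pi'\nabla f$, the Poincaré inequality and (12) give
$$\|\nabla f(p_t)-G_t\|_{L^2}\le\gamma+a.\tag{13}$$
Let $g_t=\delta f(y_t,z_t)$. Since $z_t$ is independent of $y_t$, (5) gives $\|g_t-\langle G_t,z_t\rangle\|_{L^2}\le\gamma+a$. Using (6) with $\ell=g=g_t$, and Lemma 1,
$$\mathbb E[b_tg_t]\ge\mathbb E|g_t|-2\nu\ge\sqrt{2/\pi}\,\mathbb E\|G_t\|-\gamma-a-2\nu .$$
By construction, $y_{t+1}+hw_{t+1}=y_t-hb_tz_t$. Thus (1) yields
$$\mathbb Ef(y_{t+1}+hw_{t+1})-\mathbb Ef(y_t+hw_t)=\beta_t-h\,\mathbb E[b_tg_t].$$
The left sides sum to at least $-\Delta=-ahT$. By Lemma 3,
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|+\gamma+a\le\sqrt{\pi/2}\,\big((3+\sqrt2)a+2.2\gamma+2\nu\big)+\gamma+a\le7a+6\sqrt{\tau\Delta}+3\nu .$$
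By (13), the left side bounds $\mathbb E\|\nabla f(\hat x)\|$. ∎

*Proof of Corollary 2.* The three terms are at most $\epsilon/3$, $\epsilon/3$ and $\epsilon/4$. The left side of the last display also bounds the average of $\mathbb E|g_t|$. Lemma 1 and (2) then give constant average message length. ∎

### B.4 Proof of Theorem 3 and Corollary 3

Suppose an algorithm solves a class at cost $B$. Stop it when its cost would exceed $4B$. By Markov's inequality it still succeeds with probability at least $1/4$. For any distribution on the class, we may then fix its randomness and keep success probability at least $1/4$.

Our instances have a hidden parameter $\theta=\theta^0+U+U'\in\mathbb R^n$. Here $\theta^0$ is uniform on $\{\pm1\}^n$, the vectors $U,U'$ are uniform on $[-\frac1{16},\frac1{16}]^n$, and all three are independent. The continuous terms limit what an exact real value can reveal.

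**Lemma 4.** *Let $0<D\le n$ and $\rho=\sqrt D/192$. Suppose $f_\theta(x)$ is a known function of $x$ and $\langle\theta,o(x)\rangle$, for a known map $o$. Suppose that for each $x$ there is a set $S(x)$ with $\Pr(\theta^0\in S(x))\le e^{-D/8}$ such that*
$$\|\nabla f_\theta(x)\|\le\epsilon\quad\Longrightarrow\quad\theta^0\in S(x)\ \text{ or }\ |\langle\theta,o(x)\rangle|>\rho\|o(x)\| .$$
*Then solving this family costs at least $cD-C$ in both models.*

*Proof.* *Bits.* By Hoeffding's inequality, a fixed output succeeds with probability at most $e^{-D/8}+2e^{-\rho^2/3}$. There are at most $2^{4B}$ outputs, so a union bound proves the claim.

*Evaluations.* Reveal $\langle\theta,o(x)\rangle$ at each query, and add one query at the output. By orthogonalizing and padding, we may assume that the algorithm makes exactly $k=\lfloor4B\rfloor+1$ adaptive orthonormal linear measurements. If $k\ge n$ there is nothing to prove.

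Let $Z\in\mathbb R^k$ be the vector of answers. For $\zeta\in\mathbb R^k$, let $Q_\zeta$ be the matrix of measurements made along the answer sequence $\zeta$. Then $Z=\zeta$ exactly when $Q_\zeta\theta=\zeta$.

Given $(\theta^0,U')$, the parameter $\theta$ is uniform on a cube of side $1/8$. Apply Fubini's theorem once for each measurement. The conditional density of $Z$ at $\zeta$ is then the volume of the section $\{Q_\zeta\theta=\zeta\}$ divided by the volume of the cube. By cube slicing, this is at most $(8\sqrt2)^k$. Hence any measurable family of events $A_\zeta$ determined by $(\theta^0,U')$ satisfies
$$\Pr(A_Z)\le(8\sqrt2)^k\int_{\mathbb R^k}\Pr(A_\zeta)\,d\zeta.\tag{14}$$
The same holds with $U$ in place of $U'$.

Let $e_\zeta=Q_\zeta^\top\zeta/\|\zeta\|$, so that $\langle\theta,e_Z\rangle=\|Z\|$. The added query ensures $|\langle\theta,o(\hat x)\rangle|\le\|Z\|\,\|o(\hat x)\|$. So success implies one of the following at $\zeta=Z$:

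- $\|\zeta\|\le\rho$ and $\theta^0\in S(\hat x(\zeta))$;
- $\|\zeta\|>\rho$ and $\langle\theta^0+U,e_\zeta\rangle\ge\|\zeta\|/2$;
- $\|\zeta\|>\rho$ and $\langle U',e_\zeta\rangle\ge\|\zeta\|/2$.

For fixed $\zeta$, the first event has probability at most $e^{-D/8}$. By Hoeffding's inequality, the others have probability at most $e^{-\|\zeta\|^2/10}$. Given the restrictions on $\|\zeta\|$, each probability is at most $e^{-(\rho^2+\|\zeta\|^2)/20}$. Now (14) gives
$$\tfrac14\le3\,(8\sqrt2)^k(20\pi)^{k/2}e^{-\rho^2/20},$$
which proves the claim. ∎

*Proof of Theorem 3.* Put $a_j=\min\{1,\lambda_{j+1}/\vartheta\}$ for $j<d$, and $a_d=0$. In each part we may assume $D>0$.

Let $\chi$ be the odd function with $\chi(s)=s$ on $[0,\Delta/4]$ and $\chi(s)=\frac\Delta4(1+\tanh(4s/\Delta-1))$ for $s\ge\Delta/4$. It is $C^2$, with $|\chi|\le\Delta/2$, $\ 0\le\chi'\le1$ and $|\chi''|\le4/\Delta$. We use
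$$\nabla^2(\chi\circ g)=\chi'(g)\nabla^2g+\chi''(g)\nabla g\nabla g^\top.\tag{15}$$

*(a)* Let $D=D_1$, $\ A=\frac\vartheta9\operatorname{diag}(a_j)$ and $r(x)=\sqrt{x^\top Ax/\Delta}$. Define
$$\phi=\Delta\big(\sqrt{1+r^2}-1\big),\qquad o_j(x)=2\epsilon\sqrt{a_j/D}\;x_j,\qquad g=\phi+\langle\theta,o\rangle .$$
Set $f_\theta=\chi(g)$ where $g\le0$, and $f_\theta=g$ elsewhere. This function is $C^2$, vanishes at $0$, and is at least $-\Delta/2$.

Direct differentiation gives $0\preceq\nabla^2\phi\preceq A$ and $\nabla\phi\nabla\phi^\top\preceq\Delta A$. In particular $\|\nabla\phi\|\le\epsilon/3$. The constant vector $v=\nabla\langle\theta,o\rangle$ has norm between $7\epsilon/4$ and $9\epsilon/4$. Therefore $\|\nabla g\|>\epsilon$ everywhere. By (15),
$$\pm\nabla^2f_\theta\preceq H:=9A+8vv^\top/\Delta .$$
The largest eigenvalue of $H$ is at most $42\vartheta$. By interlacing, its $(j+1)$-th eigenvalue is at most $\vartheta a_j\le\lambda_{j+1}$. So $H$ is admissible.

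Finally, $\|o\|=6\Delta r/\sqrt D$. If $|\langle\theta,o\rangle|\le\rho\|o\|$, then
$$g\ge\Delta\big(\sqrt{1+r^2}-1-r/2\big)\ge\Delta\big(\sqrt3/2-1\big)>-\Delta/4,$$
and so $\nabla f_\theta=\nabla g$. Lemma 4 applies with $S(x)$ empty.

*A common construction for (b) and (c).* Write $\theta=(\alpha_j,\beta_j)_j$ and
$$g(x)=\langle\theta,o(x)\rangle=\sum_jA_j\big(\alpha_j\sin\omega x_j+\beta_j\cos\omega x_j\big).$$
In both parts, the slopes $s_j=A_j\omega$ will satisfy $\sum_js_j^2=16\epsilon^2$ and $s_j^2\le16\epsilon^2/D$. Since $\alpha_j^2+\beta_j^2\le81/32$, we have $\|\nabla g\|^2\le41\epsilon^2$. The matrix $\nabla^2g$ is diagonal, with $j$-th entry at most $1.6A_j\omega^2$ in absolute value.

Fix $x$. Call $j$ *active* if $|\alpha_j^0\cos\omega x_j-\beta_j^0\sin\omega x_j|\ge1$. These events are independent, and each has probability at least $1/2$. Adding $U+U'$ changes this expression by less than $1/2$. So an active index has $|\partial_jg(x)|\ge s_j/2$.

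Let $S(x)$ be the set of $\theta^0$ for which $\sum_{j\text{ active}}s_j^2\le4\epsilon^2$. Hoeffding's inequality bounds its probability by $e^{-D/8}$. Outside $S(x)$ we have $\|\nabla g(x)\|>\epsilon$.

*(b)* Take $D=D_2$, $\ A_j=48\Delta a_j/D$, $\ \omega=\epsilon\sqrt D/(12\Delta)$ and $f_\theta=\chi(g)$. The range of $f_\theta$ has length at most $\Delta$.

Here $A_j\omega^2=\vartheta a_j/3$, and the rank-one term in (15) has norm at most $164\vartheta$. So the largest singular value of $\nabla^2f_\theta(x)$ is at most $165\vartheta$. By Weyl's inequality, the $(j+1)$-th is at most $\vartheta a_j$. Thus the matrix absolute value $H(x)=|\nabla^2f_\theta(x)|$ is admissible.

Also $\rho\|o(x)\|=\Delta/4$, and $\nabla f_\theta=\nabla g$ wherever $|g|\le\Delta/4$. Lemma 4 applies.

*(c)* Take $D=D_\infty$ and use only the first $D$ coordinates. Set $A_j=\Delta/(4D)$, $\ \omega=16\epsilon\sqrt D/\Delta$ and $f_\theta=g$. Then $|g|\le0.4\Delta$, and the diagonal Hessian entries are at most $103\vartheta$ in absolute value. So $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is a fixed envelope, and Lemma 4 applies. ∎

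*Proof of Corollary 3.* If a condition in Table 1 fails, choose $\epsilon$ small enough. The corresponding $D_1$, $D_2$ or $D_\infty$ then tends to infinity with $d$. Part (a) covers both cells of the first row.

For sufficiency, run Algorithm 1 with accuracy at most $\epsilon/2$ and use Markov's inequality. If $-H\preceq X\preceq H$, then $\|X\|_F\le\|H\|_F$ and $\operatorname{tr}X\le\operatorname{tr}H$. This follows by comparing diagonal entries in an eigenbasis of $X$. Corollary 1 therefore handles bounded losses with $\sum_j\lambda_j^2<\infty$. Together with (3), it also handles the first row. If $\lambda_j\to0$, then $\sum_{j:\lambda_j>\tau}\lambda_j$ is finite for each $\tau>0$, and Corollary 2 handles the remaining cell. ∎

### B.5 Proof of Theorem 4

*Construction.* Let $N=\max\{1,\min\{M,\lfloor\sigma^2/(32\epsilon^2)\rfloor\}\}$. Then $N\ge\min\{M,1+\sigma^2/\epsilon^2\}/65$, so it suffices to prove a bound $\Omega(Nk)$.

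Draw independent standard Gaussians $\theta_1,\dots,\theta_N\in\mathbb R^{2k}$, and put $\theta=N^{-1/2}\sum_l\theta_l$. With $\omega=F/(4\epsilon)$, define
$$g_{(\alpha,\beta)}(x)=\frac{2\epsilon}{\omega\sqrt k}\sum_{j=1}^k\big(\alpha_j\sin\omega x_j+\beta_j\cos\omega x_j\big).$$
Form $N$ groups of $s=\lfloor M/N\rfloor$ clients. Each client in group $l$ holds $\frac{M}{s\sqrt N}g_{\theta_l}$, and any remaining clients hold zero. Then $f=g_\theta$. Moreover, $\|\nabla g_\theta(x)\|=2\epsilon\|J(x)\theta\|/\sqrt k$, where $J(x)$ is a known matrix with $k$ orthonormal rows.

With probability at least $1-2(2/e)^k$, both $\|\theta\|^2\le4k$ and $\sum_l\|\theta_l\|^2\le4kN$. On this event,
$$\|\nabla^2f\|_F\le4\epsilon\omega=F,\qquad\sup f-f^\star\le\frac{8\epsilon\sqrt k}\omega\le\Delta,\qquad\frac1M\sum_i\|\nabla f_i\|^2\le32N\epsilon^2 .$$
If $N>1$, the last bound gives Assumption 1. If $N=1$, all clients are identical. Extend the algorithm arbitrarily to instances outside the class. As in B.4, we obtain a deterministic algorithm of cost at most $4B$ for which $\|J(\hat x)\theta\|^2\le k/4$ with probability at least $1/5$.

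*Bits.* The inputs that produce a given transcript $Z$ form a product set. So the $\theta_l$ remain independent given $Z$. Applying the Shannon–Stam inequality conditionally,
$$I(\theta;Z)=\mathsf h(\theta)-\mathsf h(\theta\mid Z)\le\frac1N\sum_lI(\theta_l;Z)\le\frac{4B\log2}N .$$
The last step uses the independence of the $\theta_l$.

An output independent of $\theta$ succeeds with probability $\Pr(\chi_k^2\le k/4)\le e^{-0.3k}$. Data processing for relative entropy, applied to the success event, gives $I(\theta;Z)\ge\frac15(0.3k)-\log2$. Hence $B=\Omega(Nk)$.

*Evaluations.* Each answer is a linear measurement of one $\theta_l$. Given the answers, the $\theta_l$ are independent Gaussians with covariances $I-\Pi_l$. Here the $\Pi_l$ are projections of total rank at most $4B$.

Suppose $4B\le Nk/4$. Then $J(\hat x)\theta$ is conditionally Gaussian, with covariance $\Sigma\preceq I_k$ and $\operatorname{tr}\Sigma\ge3k/4$. Centering a Gaussian can only increase the probability of a ball about the origin. The squared norm of the centered vector has variance at most $2k$. Chebyshev's inequality bounds the success probability by $8/k<1/5$, a contradiction. ∎

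### B.6 Proof of Theorem 5

**Lemma 5.** *There are constants $C,c$, independent of $n$, such that every sample loss satisfies*
$$\|\nabla f_i(x;\xi)\|+\|\nabla^2f_i(x;\xi)\|_F\le CK(x)^c .$$

*Proof.* Let $\mathsf p$ denote a polynomial in $K(x)$, independent of $n$, which may change from line to line. We show by induction that every variable $V(x)$, with Jacobian $DV$, satisfies
$$\|V\|\le\mathsf p\sqrt n,\qquad\|DV\|_{\rm op}\le\mathsf p,\qquad\|\nabla^2\langle a,V\rangle\|_F\le\mathsf p\|a\|\quad\text{for all }a .$$
The initial variables satisfy these bounds. If $V=\Phi(Y)$, where $Y$ collects the inputs of an operation, then
$$\nabla^2\langle a,V\rangle=DY^\top\,\nabla^2\langle a,\Phi\rangle\,DY+\nabla^2\langle a',Y\rangle,$$
with $a'=D\Phi^\top a$ held fixed. It is therefore enough to check each operation as a function of its own inputs. The first two bounds are immediate in each case, so we check the third.

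1. For $Wv/\sqrt n$, the only nonzero second derivatives of $\langle a,\Phi\rangle$ pair $W_{jl}$ with $v_l$, and they equal $a_j/\sqrt n$. The Frobenius norm is $\sqrt2\|a\|$.
2. For a coordinatewise map, the Hessian is block diagonal. Its $j$-th block has Frobenius norm at most $C|a_j|$.
3. For normalization, put $s=\sqrt{\|v\|^2/n+c_0}$. The Hessian is
$$-\frac{av^\top+va^\top+\langle a,v\rangle I}{ns^3}+\frac{3\langle a,v\rangle vv^\top}{n^2s^5}.$$
Since $\|v\|\le s\sqrt n$, its Frobenius norm is at most $6\|a\|/c_0$.

One more application of the chain rule, to $\psi$, finishes the proof. ∎

*Proof of Theorem 5.* The proofs in B.1 and B.2 use Assumptions 1 and 2 only through the following moment bounds for $t<T$, with an independent sample $(i,\xi)$:
$$\mathbb E\|\nabla f_i(p_t;\xi)-\nabla f(p_t)\|^2\le\sigma^2,\qquad\mathbb E\|\nabla^2f(p_t)\|_F^2\le F^2,\qquad\mathbb E\|\nabla^2f(p_t)\|_{\rm op}^2\le L^2.\tag{16}$$

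If the signs in the definition of $p_t$ are replaced by any fixed signs, the resulting point has law $\mathcal N(x_0,\mu^2I)$. So $p_t$ is one of at most $2^T$ points with this law. The function $K$ is $n^{-1/2}$-Lipschitz. A standard Gaussian $n\times n$ matrix has expected operator norm at most $2\sqrt n$, so $\mathbb EK(x_0+\mu u)\le K_0+C\mu$. Gaussian concentration and a union bound give, for $s\ge0$,
$$\Pr\Big(K(p_t)>K_0+C\mu+\mu\frac{\sqrt{2T}+s}{\sqrt n}\Big)\le e^{-s^2/2}.$$

For every $C_*\ge1$, the parameters of Corollary 1 satisfy $\mu\le1$ and $\mu\sqrt T\le12\Delta/\epsilon\le12\sqrt n$. Hence each moment of $K(p_t)$ is bounded independently of $n$, $t$, $\epsilon$, $\Delta$ and $C_*$. By Lemma 5, the three expectations in (16) are then bounded by a constant that does not depend on $C_*$. Choose $C_*^2$ larger than this constant. Then (16) holds, and the proof of Corollary 1 gives all the claims. ∎
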